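# Large deviations of the Lyapunov exponent in the localized phase of the Anderson model in dimension $d\ge 2$, with applications to dynamical localization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Anderson model on $\mathbb Z^d$, $d\ge2$, with a bounded, compactly supported, lower semicontinuous single-site density. We fix an energy where the fractional moments of the Green function decay exponentially and the density of states does not vanish. We prove that the finite-size Lyapunov exponent, defined in any direction from the Green function or from the eigenfunctions, satisfies a full large deviation principle with a convex rate function. Above the typical value, the rate function is exactly linear with slope one. For eigenfunctions it obeys the Gallavotti–Cohen symmetry known for products of $2\times2$ matrices. Its value at zero is the exact decay rate of the averaged eigenfunction correlator, and is strictly smaller than the typical Lyapunov exponent. On energy intervals where the localization bound is uniform, this yields the exact rate of dynamical localization in expectation.

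## I. Introduction

In a one-dimensional disordered sample, wave functions are propagated by random $2\times2$ matrices, and the localization length is the inverse of their Lyapunov exponent [2]. Disorder averages are often dominated by rare samples, so one needs the whole distribution of the finite-size exponent. It is described by a rate function $I(\lambda)$, or by its Legendre transform $\mu(k)$. For matrices of determinant one, these functions obey, under suitable conditions, $I(-\lambda)=I(\lambda)+2\lambda$ and $\mu(k)=\mu(-2-k)$ [3,4]. Monthus [1] analyzed them through the Riccati process and its conditioned version, and stressed the analogy between this symmetry and the Gallavotti–Cohen relation.

These methods rest on a recursion along the sample. A recursion also exists on trees, where large deviation estimates for the Green function were obtained in [5]. On $\mathbb Z^d$ with $d\ge2$, typical and averaged Lyapunov exponents have been studied below the spectrum, where the Green function is a sum of positive terms [6,7]. Inside the spectrum the terms have random signs. Localization proofs provide upper bounds [11,12], while information on the distribution of the decay rate comes mainly from numerics and from the analogy with directed polymers [8].

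Here we establish the large deviation theory in every dimension $d\ge2$. The disorder has a bounded, compactly supported, lower semicontinuous density. The energy satisfies the fractional moment localization bound and has a non-zero density of states. Under these assumptions:

1. The rate function exists and is convex. For eigenfunctions it has the same symmetry as in one dimension.
2. One has $\mu(k)=k\lambda^{typ}$ exactly for $0\le k<1$. In one dimension, by contrast, $\mu$ is curved at $k=0$.
3. The fixed point $k=-1$ of the symmetry gives the decay rate of the averaged eigenfunction correlator. This rate is strictly smaller than $\lambda^{typ}$.

The third point concerns the relation between the dynamical decay rate and the Lyapunov exponent. Jitomirskaya, Krüger and Liu [9] proved that they coincide for the supercritical almost Mathieu operator with Diophantine frequency, and raised the question for the one-dimensional Anderson model. A difference between the two is familiar in weakly disordered chains [10]. It is less obvious in high dimension: below the spectrum, the averaged and typical exponents coincide at weak disorder for $d\ge4$ [7].

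The main difficulty is that two rare transparent regions placed end to end might interfere destructively. We exclude this by a gluing lemma, which exploits the optimality of the rare regions themselves. Several other ingredients are adapted from earlier work:

- the a priori bounds, finite-size criteria and resampling of the fractional moment method [11–13];
- coarse graining and the use of many parallel routes, as in first passage percolation [14];
- concatenation of slabs, as for self-avoiding walks [15];
- determinant estimates of Minami type [16], and a change of variables of Kunz–Souillard type [17].

Section II contains the definitions and the three theorems. Section III shows that $-\ln|G|$ behaves as a random distance. Section IV constructs the rare transparent samples. Section V derives the large deviation principles and their symmetry. Section VI treats dynamical localization, and section VII concludes. The appendices prove the gluing lemma and the bound on anomalously fast decay.

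## II. Finite-size Lyapunov exponents for the Anderson model in dimension $d\ge2$

In this section, we describe the model (subsection A), define two finite-size exponents (subsection B) and state the results (subsection C).

### A. Localized energies and the Green function $G(a,b)$

Let $H=A+V$ on $\ell^2(\mathbb Z^d)$, where $d\ge2$ and $A$ is the adjacency matrix. The potentials $V_x$ are independent. Their common density $\varrho$ is **bounded, compactly supported and lower semicontinuous**, for instance uniform on an open interval.

We call a real energy $E$ *localized* if there are $s_0\in(0,1)$ and $C_0,m>0$ such that
$$\sup_{\eta>0}\ \mathbb E\,|\langle\delta_0,(H-E-i\eta)^{-1}\delta_x\rangle|^{s_0}\le C_0e^{-m|x|}\qquad\text{for all }x. \tag{1}$$
For the uniform law, this holds at all energies at strong disorder, and near the spectral edges at any disorder [11,12,18].

The norm of $(H-E-i\eta)^{-1}\delta_b$ increases as $\eta\downarrow0$, and by (1) it stays bounded almost surely. So $E$ is almost surely not an eigenvalue, and the equation $(H-E)G\delta_b=\delta_b$ has a unique solution in $\ell^2$, which is the limit as $\eta\downarrow0$. This defines the real symmetric Green function $G(a,b)$.

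We use the following notation.

- For a finite set $Y$, the symbols $\mathbb E_Y,\mathbb P_Y$ denote integration over $V_Y=(V_y)_{y\in Y}$ with the other potentials frozen. Bounds on them hold for almost every frozen configuration, with constants independent of it.
- To *resample* potentials is to replace them by independent copies.
- $\Lambda_r(y)$ is the cube $|z-y|_\infty\le r$. The Green function of $H$ restricted to a cube $\Lambda$, extended by zero, is $G_\Lambda$.
- For $s\in(0,1)$ we put $s'=(1+s)/2$. The constants $c,C>0$ may change from line to line.

The a priori bound of [11,18] states that, for $0<s<1$,
$$\mathbb E_{\{a,b\}}|G(a,b)|^s\le C_s. \tag{2}$$
It also holds for $G_\Lambda$, and uniformly at the energies $E+i\eta$. Together with (1) and Hölder's inequality, it gives for every $s\in(0,1)$
$$g_s(x):=\mathbb E|G(0,x)|^s\le Ce^{-c|x|}. \tag{3}$$

For a finite set $X$, the matrix $G|_X=(G(a,b))_{a,b\in X}$ is almost surely invertible. Otherwise $E$ would be an eigenvalue of the operator with $X$ removed, which has probability zero by spectral averaging [18]. By the resolvent identity, $(G|_X)^{-1}-\mathrm{diag}(V_X)$ does not depend on $V_X$. For a single site $y$ one has
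$$G(y,y)=\frac1{V_y-\Sigma_y},\qquad G(a,b)=G^y(a,b)+\frac{r_y(a)\,r_y(b)}{V_y-\Sigma_y},\qquad r_y(a)=\frac{G(a,y)}{G(y,y)}, \tag{4}$$
where $\Sigma_y$, $G^y$ and $r_y$ do not depend on $V_y$.

### B. The exponents $\lambda_L^G$ and $\lambda_L^\psi$

The function $R=r_0$ satisfies $R(0)=1$. It is an eigenfunction of energy $E$ when $V_0$ takes the value $\Sigma_0$. Given $u\in\mathbb R^d\setminus\{0\}$ and lattice points $x_L$ with $x_L/L\to u$, we define
$$\lambda^G_L=-\frac1L\ln|G(0,x_L)|,\qquad \lambda_L^\psi=-\frac1L\ln|R(x_L)|. \tag{5}$$
The first exponent is studied under the law $\mathbb P$ of the potential. The second is studied under
$$d\mathbb P^\psi=\frac{\varrho(\Sigma_0)}{n(E)}\,d\mathbb P,\qquad n(E)=\mathbb E\,\varrho(\Sigma_0). \tag{6}$$

This is the law of a true eigenfunction chosen according to its weight at the origin. Indeed, suppose that (1) holds throughout an interval $\mathcal I$. The spectrum in $\mathcal I$ is then almost surely pure point [19] and simple [20]. For the normalized eigenfunctions $\psi_j$ and any $f\geq0$, spectral averaging over $V_0$ [19] gives
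$$\mathbb E\sum_{E_j\in\mathcal I}|\psi_j(0)|^2\,f\Big(E_j,\frac{\psi_j(x)}{\psi_j(0)}\Big)=\int_{\mathcal I}dE\ n(E)\,\mathbb E^\psi f(E,R(x)). \tag{7}$$
In particular, $n(E)$ is the density of states. For the uniform law it is positive at almost every energy in the spectrum [21].

### C. Large deviations, Gallavotti–Cohen symmetry and dynamical decay rate

In Theorems 1, 2 and 3(a), we assume that $d\geq2$, that $\varrho$ is as above, and that **$E$ is localized with $n(E)>0$**. Large deviation principles are meant in the usual sense [22], with speed $L$. The rate functions depend on $E$ and $u$, but not on the choice of $x_L$.

**Theorem 1.** *There is a norm $\gamma$ on $\mathbb R^d$ with the following property. The exponent $\lambda_L^G$ satisfies a large deviation principle with a finite convex rate function $I_G$, which vanishes only at $\lambda^{typ}=\gamma(u)$. Moreover,*
$$I_G(\lambda)=\lambda-\gamma(u)\ \ \text{ for }\lambda\ge\gamma(u),\qquad I_G(\lambda)=I_G(0)-\lambda\ \ \text{ for }\lambda\le0. \tag{8}$$

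**Theorem 2.** *Under $\mathbb P^\psi$, the exponent $\lambda_L^\psi$ satisfies a large deviation principle with the convex rate function $I$ given by*
$$I(\lambda)=I_G(\lambda),\qquad I(-\lambda)=I(\lambda)+2\lambda\qquad(\lambda\ge0). \tag{9}$$
*For $-3<k<1$, the limit*
$$\mu(k)=\lim_{L\to\infty}\frac1L\ln\mathbb E^\psi e^{kL\lambda_L^\psi}=\max_\lambda\,[k\lambda-I(\lambda)] \tag{10}$$
*exists and satisfies*
$$\mu(k)=\mu(-2-k),\qquad \mu(-1)=-I(0),\qquad \mu(k)=k\gamma(u)\ \text{ for }0\le k<1. \tag{11}$$
*For $|k|<1$, it is also the limit of $L^{-1}\ln\mathbb E|G(0,x_L)|^{-k}$.*

**Theorem 3.** *(a) The function $\nu_E(u)=I(0)$ is a norm, and $\nu_E(u)<\gamma(u)$ for every $u\ne0$.*

*(b) Let $\mathcal I$ be a compact interval on which (1) holds with uniform constants, and assume $\int_{\mathcal I}n(E)\,dE>0$. Then*
$$\begin{aligned}
\lim_{L\to\infty}-\frac1L\ln\mathbb E\sup_{t\in\mathbb R}\big|\langle\delta_{x_L},e^{-itH}1_{\mathcal I}(H)\delta_0\rangle\big|
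&=\lim_{L\to\infty}-\frac1L\ln\mathbb E\sum_{E_j\in\mathcal I}|\psi_j(0)\psi_j(x_L)|\\
&=\operatorname*{ess\,inf}_{E\in\mathcal I,\ n(E)>0}\nu_E(u).
\end{aligned} \tag{12}$$

The assumption $n(E)>0$ enters as follows. Since $\varrho$ is lower semicontinuous, we can fix an open interval $\Delta$ and $c_1>0$ such that
$$p_0:=\mathbb P(\Sigma_0\in\Delta)>0,\qquad \varrho\ge c_1\text{ on the $c_1$-neighborhood of }\Delta.$$

## III. The random distance $D(a,b)=-\ln|G(a,b)|$ and the typical Lyapunov exponent

In this section, we study how $D(a,b)=-\ln|G(a,b)|$ depends on individual potentials (subsection A) and on distant regions (subsection B). We then obtain the typical exponent (subsection C) and show that smaller values are exponentially unlikely (subsection D).

### A. Concentration and triangle inequality

For two sites $a,b$, choose a shortest lattice path staying within a bounded distance of the segment $[a,b]$. The path together with its neighbors is called a *corridor* from $a$ to $b$.

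**Lemma 1.** *Fix $k_0<1$. The following statements hold for $G$, and also for $G_\Lambda$ when the sites lie in $\Lambda$.*

*(i) Let $\Phi$ be an entry or a $2\times2$ minor of $G$ that does not vanish identically in $V_Y$. For $|k|\le k_0$,*
$$\mathbb E_Y|\Phi|^k\le\exp\big(Ck^2|Y|+k\,\mathbb E_Y\ln|\Phi|\big). \tag{13}$$
*(ii) For all $a,b,y$, there is a random $\theta\ge0$ such that*
$$D(a,b)\le D(a,y)+D(y,b)+\theta,\qquad \mathbb E_{\{y\}}e^{\theta/2}\le C. \tag{14}$$
*(iii) If $Y$ contains a corridor from $a$ to $b$, then for $0\le k\le k_0$,*
$$\mathbb E_Y\,e^{kD(a,b)}\le e^{C(|a-b|+1)}. \tag{15}$$

*Proof.* (i) By (4), $\Phi$ is a ratio of two affine functions of each potential $v$. Put
$$\xi_\zeta(v)=\ln|v-\zeta|-\int\varrho(v')\ln|v'-\zeta|\,dv'.$$
Uniformly in $\zeta\in\mathbb C$, this function is bounded above on the support of $\varrho$, and $\int\varrho\,e^{-k\xi_\zeta}\le C_k$ for $0\le k<1$.

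After centering in $v$, the function $\ln|\Phi|$ becomes $\xi=\xi_{\zeta_1}-\xi_{\zeta_2}$, where either term may be absent. It has mean zero, and $\int\varrho\,e^{k_1|\xi|}\le C$ for some $k_1>k_0$. Hence $\int\varrho\,e^{k\xi}\le e^{Ck^2}$. Now reveal the potentials of $Y$ one at a time. By Jensen's inequality, each martingale increment of $\ln|\Phi|$ satisfies the same conditional bound. Multiplying these bounds gives (13).

(ii) We have $\partial G(a,b)/\partial V_y=-G(a,y)G(y,b)$. Taking the logarithmic derivative of a ratio of affine functions gives
$$|G(a,y)G(y,b)|\le\big(|V_y-\zeta_1|^{-1}+|V_y-\zeta_2|^{-1}\big)\,|G(a,b)|,$$
with $\zeta_1,\zeta_2$ independent of $V_y$. This proves (14).

(iii) First suppose $|a-b|\le1$, let $Y$ be the corridor, and work at the energy $E+i\eta$. Allow the potentials to take values in the closed lower half-plane. The pole $\zeta_2$ in each variable then lies in the upper half-plane. So, for $w$ in a bounded subset of $\{\operatorname{Im}w\le-1\}$,
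$$\mathbb E_{\{y\}}\ln|G(a,b)|\ \ge\ \ln|G(a,b)|_{V_y=w}-C.$$
Apply this successively to the sites of $Y$, with $w=E-i$ at $a,b$ and $w=E-iT$ at the other sites.

With $a,b$ removed, the Green matrix on these other sites has norm at most $1/T$. By the Schur complement formula, $(G|_{\{a,b\}})^{-1}$ is therefore $\begin{pmatrix}-i&1\\1&-i\end{pmatrix}+O(\eta+1/T)$, or $-i+O(\eta+1/T)$ if $a=b$. For a large fixed $T$, this gives $|G(a,b)|\ge1/4$ at the chosen point, and hence $\mathbb E_YD(a,b)\le C$. The bound passes to $\eta=0$ by (2) and Fatou's lemma.

For general $a,b$, applying (14) along the path gives $\mathbb E_YD(a,b)\le C(|a-b|+1)$ when $Y$ is the corridor. Then (13) gives (15). Larger sets $Y$ follow by further averaging. ∎

We will need two more estimates. The first is
$$\mathbb E\,\big|\det G|_X\big|^{1/2}\le C^{|X|}, \tag{16}$$
which also holds for $G_\Lambda$. To see it, write the determinant as a product of diagonal Green functions of operators from which the sites $y_1,y_2,\dots$ of $X$ are successively removed. The $i$-th factor has the form $1/(V_{y_i}-\Sigma)$, with $\Sigma$ independent of $V_{y_1},\dots,V_{y_i}$. Integrate in this order at $\eta>0$, and then use Fatou's lemma.

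The second is that, for $0<s<1$ and large $|x|$, there is a number $t$ with
$$|t|\le C|x|,\qquad \mathbb P(D(0,x)\le t)\ge\frac{c}{|x|}\,e^{st}g_s(x). \tag{17}$$
Indeed, (15) and Jensen's inequality give $g_s(x)\ge e^{-C|x|}$. By (2) with exponent $s'$, the region $|D|>K|x|$ contributes less than half of $g_s(x)$ when $K$ is large. One of the remaining unit intervals of values of $D$ gives (17).

### B. Comparison of two potentials across a cut

Let $G,G'$ correspond to two potentials $V,V'$. For every bounded function $\chi$, the equations satisfied by their columns give
$$\chi(a)G'(a,b)-G(a,b)\chi(b)=\big\langle G\delta_a,\big([A,\chi]+\chi(V-V')\big)G'\delta_b\big\rangle. \tag{18}$$
Either Green function may be replaced by that of a cube containing the support of $\chi$.

For a finite or infinite set $\Omega$, let $\partial\Omega$ consist of the sites at graph distance 1 or 2 from $\Omega$. Let $\chi_\Omega$ be the indicator of $\Omega$ together with its neighbors. If $V=V'$ on $\Omega$ and $b\in\Omega$, then (18) implies
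$$|G(a,b)-\chi_\Omega(a)G'(a,b)|\le C\sum_{\substack{z,z'\in\partial\Omega\\|z-z'|\le1}}|G(a,z)|\,|G'(z',b)|. \tag{19}$$

**Lemma 2.** *Let $\Omega=\Lambda_r(y)$ and $Y=\Omega\cup\partial\Omega\cup\{a\}$. Obtain $\tilde V$ by resampling $V$ outside $\Omega$. Averaging only over $V_Y$ and the resampled variables, one has*
$$\mathbb E_Y\tilde{\mathbb E}\,|G(a,y)-\chi_\Omega(a)\tilde G(a,y)|^{s_0/2}\le Ce^{-cr}. \tag{20}$$

*Proof.* Use (19) and the Cauchy–Schwarz inequality. Bound $G(a,z)$ by (2), and $\tilde G(z',y)$ by (1). ∎

Thus $G(a,y)$ is small when $a$ lies outside $\Omega\cup\partial\Omega$, whatever the frozen potentials. Taking $a=y$ also shows that $\mathbb P_Y(\Sigma_y\in\Delta)\ge p_0/2$ once $r$ is large enough.

The same proof works with $G_{\Lambda_{r+1}(y)}$ in place of $G$. Interpolating with (2), we obtain for all $a$ and $0<s<1$
$$\mathbb E\,|G(a,y)-G_{\Lambda_r(y)}(a,y)|^s\le Ce^{-cr}. \tag{21}$$

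### C. The typical Lyapunov exponent $\gamma(u)$

By (14), the even function $f(x)=\mathbb ED(0,x)+C$ is subadditive. By (1) and (15), it lies between $c|x|-C$ and $C(|x|+1)$. Hence $f(x_L)/L\to\gamma(u)$ for a norm $\gamma$.

Given $\varepsilon>0$, choose $\ell\ge1/\varepsilon$ and $x$ with $|x/\ell-u|\le\varepsilon$ and $f(x)\le(\gamma(u)+\varepsilon)\ell$. Apply (14) at the points $jx$ with $j\le L/\ell$, and (15) to the last segment. The $L^1$ ergodic theorem for $D(jx,(j+1)x)$ gives
$$\limsup_L\ \mathbb E\big(D(0,x_L)/L-\gamma(u)\big)_+\le C\varepsilon.$$
Since the means converge as well, we conclude that
$$D(0,x_L)/L\to\gamma(u)\quad\text{in }L^1\text{ and in probability}. \tag{22}$$

### D. Exponential bound below the typical value

**Lemma 3.** *Let $\Omega_0\subset\Omega$ be finite, and put $X=\max_{a\in\Omega_0,\,z\in\partial\Omega}|G(a,z)|$. For $x\notin\Omega\cup\partial\Omega$ and $0<s\le1/8$,*
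$$\mathbb E\max_{a\in\Omega_0}|G(a,x)|^s\le(C|\partial\Omega|)^{6s}\,(\mathbb EX^{2s})^{1/2}\ \mathbb E\max_{z\in\partial\Omega}|G(z,x)|^s. \tag{23}$$

*Proof.* Obtain $V'$ by resampling $V$ on $\Omega\cup\partial\Omega$. Independently, obtain $V''$ by resampling $V$ outside $\Omega$. Apply (18) to $V,V'$ with $\chi=1-\chi_\Omega$, and then (19) to $V,V''$. This gives
$$\max_{a\in\Omega_0}|G(a,x)|\le C|\partial\Omega|^2\,M\,X''\max_{z\in\partial\Omega}|G'(z,x)|,\qquad M=1+\max_{z,z'\in\partial\Omega}|G(z,z')|.$$
Condition on $V'$. The variable $X''$ is independent of $V'$ and has the law of $X$. By (2), the conditional mean of $M^{1/2}$ is at most $C|\partial\Omega|^2$. The Cauchy–Schwarz and Jensen inequalities give (23). ∎

**Proposition 1.** *For every $\varepsilon>0$, there is $s\in(0,1)$ such that*
$$g_s(x)\le Ce^{-s(1-\varepsilon)\gamma(x)}. \tag{24}$$

*Proof.* Take $\Omega=\{\gamma\le L\}$ and $\Omega_0=\{\gamma\le\varepsilon L\}$. Cover $\partial\Omega$ by translates $z_i+\Omega_0$ with $z_i\in\partial\Omega$. Their number is bounded by some $N=N(\varepsilon)$. For $a\in\Omega_0$ and $z\in z_i+\Omega_0$, (14) gives
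$$D(0,z_i)\le D(0,a)+D(a,z)+D(z,z_i)+\theta+\theta'.$$
By (14), (15) and a union bound, all terms on the right other than $D(a,z)$ are at most $C\varepsilon L$, with probability tending to one. By (22), it follows that $X\le e^{-(1-C\varepsilon)L}$ with probability tending to one.

Choose $K$ with $2N\le e^{\varepsilon K}$, and put $s=K/L$. By (2), $\mathbb EX^{4s}\le L^{Cs}$ stays bounded. For large $L$, the prefactor in (23) is therefore at most $2e^{-K(1-C\varepsilon)}$. So the bounded function $f(x)=\mathbb E\max_{a\in\Omega_0}|G(a,x)|^s$ satisfies
$$f(x)\le e^{-sL(1-C\varepsilon)}\max_i f(x-z_i)\qquad\text{whenever }\gamma(x)>L+C.$$
Since $\gamma(z_i)\le L+C$, iteration proves (24), after renaming $\varepsilon$. ∎

## IV. Analysis of rare transparent samples via chains of conditioned slabs

In this section, we define a convex function $J$ that bounds the probability of slow decay from above (subsection A). We then state the gluing lemma (subsection B) and use it to construct samples that realize this bound (subsection C).

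### A. The candidate rate function $J(u,\lambda)$

Let $\mathcal C$ be the set of all limits $(u,\lambda,j)$ of sequences $(x_i,t_i,j_i)/\ell_i$ such that
$$\ell_i\to\infty,\qquad \mathbb P(D(0,x_i)\le t_i)\ge e^{-j_i}.$$
It is a closed cone, stable under increasing $\lambda$ or $j$. Let $\hat{\mathcal C}$ be the convex hull of $\mathcal C$ and the ray $\{(0,-r,r):r\ge0\}$. The ray represents a resonance, which gains a factor $e^{rL}$ with probability $e^{-rL}$.

On both $\mathcal C$ and the ray, one has $j\ge0$ and $j\ge m|u|-s_0\lambda$. Their section by the hyperplane $2j+s_0\lambda=1$ is therefore a compact base, and $\hat{\mathcal C}$ is closed. Define
$$J(u,\lambda)=\min\{j:(u,\lambda,j)\in\hat{\mathcal C}\}.$$

By (22), the point $(u,\gamma(u),0)$ belongs to $\mathcal C$. Thus $J$ is finite, convex and positively homogeneous, and its slopes in $\lambda$ lie in $[-1,0]$. Proposition 1 gives the convex constraints $j\ge s[(1-\varepsilon)\gamma(u)-\lambda]$, which also hold on the ray. Hence $J(u,\lambda)=0$ exactly when $\lambda\ge\gamma(u)$. By definition,
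$$\limsup_L\frac1L\ln\mathbb P(\lambda_L^G\le\lambda)\le-J(u,\lambda). \tag{25}$$

### B. The gluing lemma

A *piece* consists of a unit vector $\omega$, a site $x$ with $\omega\cdot x\ge0$, a number $t$, and a margin $w>0$. Put $\ell=|x|$ and $\Lambda=\Lambda_{\ell^2}(0)$. Let $p$ be a lattice point nearest to $2w\omega$, and define the slab
$$S=\{z:-w\le\omega\cdot z\le\omega\cdot x+w\}.$$

**Lemma 4.** *Fix $s,\tau\in(0,1)$ and $\kappa>0$. There are constants $\delta,C,\ell_0>0$ with the following property. Suppose that $\ell\ge\ell_0$, that $\ell^\tau\le w\le\ell$, and that*
$$g_s(y)\le e^{-\kappa w}g_s(x)\quad\text{whenever }\omega\cdot y\ge\omega\cdot x+w, \tag{26}$$
$$\mathbb P(D(0,x)\le t)\ge e^{st-\delta w}g_s(x). \tag{27}$$
*Then there is an event $\mathcal A$, depending only on $V_\Lambda$, with $\mathbb P(\mathcal A)\ge\frac12\mathbb P(D(0,x)\le t)$, for which the following holds.*

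*Let $U$ have the law $\mathbb P(\,\cdot\,|\mathcal A)$. Let $V'$ equal $U$ on $S$ and be independent of $U$ outside $S$. Assume that outside $S$ it has the original product law, except on a finite set*
$$F\subset\{z:\operatorname{dist}(z,S)\ge3w/2,\ \ |z|\le\ell^2|\omega\cdot z|\}. \tag{28}$$
*On $F$ it may have any law absolutely continuous with respect to the original one, independently of the rest. Then the distance $D'$ associated with $V'$ satisfies*
$$\mathbb E\,\big(D'(-p,x+p)-t\big)_+\le Cw. \tag{29}$$
*The constants are uniform over bounded sets of energies on which (1) holds uniformly.*

The proof is in Appendix A. The idea is that every new contribution created by changing the exterior must cross a greater thickness than the segment from $0$ to $x$. By (26), such contributions are too small to cancel the selected one.

Now place $N$ independent copies of $U|_{S\cap\Lambda}$ on the translates of $S\cap\Lambda$ by $j(x+2p)$, for $0\le j<N$. Give all other potentials their original law. We call this a *chain*.

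Seen from one piece, the $j$-th piece before or after it lies in the region $|\omega\cdot z|\ge jw$, $|z|\le\sqrt d\,\ell^2+6j\ell$. Its distance from $S$ is at least $2w-\sqrt d$. So (28) holds. By (14) and (29), the law $\mathbb Q$ of the chain and its ends $a=-p$ and $b=a+N(x+2p)$ satisfy
$$\frac{d\mathbb Q}{d\mathbb P}\le\Big(\frac2{\mathbb P(D(0,x)\le t)}\Big)^N,\qquad \mathbb E_{\mathbb Q}\big(D(a,b)-Nt\big)_+\le CNw. \tag{30}$$

### C. Construction of the conditioned samples

**Proposition 2.** *Let $u\neq0$. Suppose that $\lambda=\gamma(u)$, or that $J$ has a subgradient $(h,-s)$ at $(u,\lambda)$ with $0<s<1$. For every $\varepsilon>0$, there are probability measures $\mathbb Q_L$ such that, for large $L$,*
$$\frac{d\mathbb Q_L}{d\mathbb P}\le e^{L(J(u,\lambda)+\varepsilon)},\qquad \mathbb E_{\mathbb Q_L}(\lambda_L^G-\lambda)_+\le\varepsilon. \tag{31}$$
*For some $c_\varepsilon>0$, these densities do not depend on the potentials within distance $c_\varepsilon L$ of $0$ or $x_L$.*

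*Proof.* If $\lambda=\gamma(u)$, take $\mathbb Q_L=\mathbb P$. Otherwise, homogeneity gives $J(u,\lambda)=h\cdot u-s\lambda$, and $j\ge h\cdot u'-s\lambda'$ for all $(u',\lambda',j)\in\hat{\mathcal C}$. Applying this inequality to the limit points supplied by (17) gives
$$g_s(y)\le e^{-h\cdot y+o(|y|)}. \tag{32}$$

Write $(u,\lambda,J(u,\lambda))$ as a finite sum of points $(u_i,\lambda_i,j_i)$ of $\mathcal C$ and of the resonance ray. Every summand satisfies $j_i=h\cdot u_i-s\lambda_i$. Since $s<1$, the ray does not contribute. A summand with $u_i=0$ vanishes, because $j_i\ge\max(0,-s'\lambda_i)$ by (2). For the remaining summands, (3) gives $h\cdot u_i\ge c|u_i|$. Put $\omega=h/|h|$.

By the definition of $\mathcal C$, for each $i$ there are pairs $(x,t)$ with $\ell=|x|\to\infty$ such that
$$\frac{(x,t)}{\ell}\to\frac{(u_i,\lambda_i)}{|u_i|},\qquad \mathbb P(D(0,x)\le t)\ge e^{st-h\cdot x-o(\ell)}.$$
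Markov's inequality and (32) imply $g_s(x)=e^{-h\cdot x+o(\ell)}$.

Take $w=\varepsilon^2\ell$ and $\kappa=|h|/2$. Then (27) holds for large $\ell$. So does (26), by (32) when $|y|\le K\ell$ and by (3) when $|y|>K\ell$, with $K$ a large constant. Fix one such piece for each $i$, with a length $\ell_i$ that is large in terms of $\varepsilon$.

For each $i$, form a chain of $\lfloor(1-\varepsilon)L|u_i|/\ell_i\rfloor$ pieces. Place the chains one after another, starting from the origin. Before each chain, insert an unconditioned step $\varepsilon^2L\omega$, rounded to the lattice.

Seen from any piece, the other chains lie in the region $|z|\le CL$, $|\omega\cdot z|\ge\varepsilon^2L/2$. So (28) still holds, and the second bound in (30) applies to every chain. The last chain ends at $(1-\varepsilon)Lu+O(\varepsilon^2L)$. For small $\varepsilon$, all conditioned sites therefore satisfy
$$c\varepsilon^2L\le\omega\cdot z\le\omega\cdot x_L-c\varepsilon L.$$

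The gaps, and the final segment to $x_L$, have unconditioned corridors of total length $O(\varepsilon L)$. Combining (14), (15) and (30) proves (31) with $C\varepsilon$ in place of $\varepsilon$, which suffices. ∎

## V. Large deviation principles and Gallavotti–Cohen symmetry

In this section, we prove Theorems 1 and 2. Subsection A gives an exact symmetry at finite size. Subsections B and C treat the regions below and above the typical value, and subsection D combines them. We write $x=x_L$, $R=R(x)$ and $\gamma=\gamma(u)$.

### A. Exact symmetry at finite size

Write
$$(G|_{\{0,x\}})^{-1}=\begin{pmatrix}V_0-\alpha&-\sigma\\-\sigma&V_x-\beta\end{pmatrix},$$
where $\alpha$, $\beta$ and $\sigma\ne0$ do not depend on $V_0,V_x$. Then
$$R=\frac{\sigma}{V_x-\beta},\qquad \Sigma_0=\alpha+\sigma R,\qquad G(0,x)=\frac R{V_0-\Sigma_0}. \tag{33}$$
Changing variables from $V_x$ to $R$ gives
$$n(E)\,\mathbb E^\psi f(R)=\mathbb E\int\frac{dr}{r^2}\,|\sigma|\,\varrho(\alpha+\sigma r)\,\varrho(\beta+\sigma/r)\,f(r).$$
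The reflection $z\mapsto x-z$ preserves $\mathbb P$, fixes $\sigma$, and exchanges $\alpha$ with $\beta$. Substituting $r\to1/r$, we obtain
$$\mathbb E^\psi f(R)=\mathbb E^\psi\big[R^2f(1/R)\big]. \tag{34}$$

The two exponents can also be compared. When $\varrho(\Sigma_0)>0$, one has $|V_0-\Sigma_0|\le C$. Moreover, $|V_0-\Sigma_0|\ge c$ has $\mathbb P_{\{0\}}$-probability at least $1/2$. Hence, for every $T>0$,
$$\mathbb P^\psi(|R|\ge T)\le C\,\mathbb P(|G(0,x)|\ge cT),\qquad \mathbb P^\psi(|R|\le T)\le C\,\mathbb P(|G(0,x)|\le CT). \tag{35}$$

### B. The region $\lambda<\gamma$ of anomalously slow decay

Let $\lambda'$ be a value to which Proposition 2 applies. Under $\mathbb Q_L$, we use Lemma 2 around $0$ and around $x$. It shows that $G(0,x)\to0$ in probability. It also shows that $(V_0,G(0,0))$ and $(V_x,G(x,x))$ converge jointly in law to two independent copies of the unconditioned pair.

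Consequently, $(\alpha,\beta)$ converges in law to two independent copies of $\Sigma_0$. The ratio $G(0,x)/\sigma=\det G|_{\{0,x\}}$ converges in law to a non-zero variable. For small $\varepsilon$, the event
$$\mathcal B=\big\{\alpha,\beta\in\Delta,\ \ e^{-(\lambda'+2\sqrt\varepsilon)L}\le|\sigma|\le\varepsilon\big\}$$
thus has $\mathbb Q_L$-probability at least $p_0^2/2$ when $L$ is large. This forces $\lambda'\ge0$, and gives
$$\mathbb P(\mathcal B)\ge c\,e^{-L(J(u,\lambda')+\varepsilon)}.$$

On $\mathcal B$, we now tune $V_0$ and $V_x$. Let $\lambda\le\lambda'$ and $r=\min(c_1,|\sigma|e^{\lambda L})$.

- Choose $|V_x-\beta|\in[c_1/2,c_1]$, and then $|V_0-\Sigma_0|\le cr$. By (33), this gives $|G(0,x)|\ge e^{-\lambda L}$. These choices have conditional probability at least $cr$.
- If $\lambda>0$, choose instead $|V_x-\beta|\in[r/2,r]$. Then $e^{-\lambda L}\le|R|\le1$ and $\varrho(\Sigma_0)\ge c_1$. This choice also has conditional probability at least $cr$.

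It follows that $\mathbb P(\lambda^G_L\le\lambda)$ decays at a rate at most $J(u,\lambda')+\lambda'-\lambda$. For $\lambda>0$, the same holds for $\mathbb P^\psi(\lambda^\psi_L\le\lambda)$.

Let $\lambda_1\le\gamma$ be the right end of the half-line on which $J(u,\cdot)$ has slope $-1$, with $\lambda_1=-\infty$ if there is none. At every $\lambda'\in(\lambda_1,\gamma)$, the subgradients have $0<s<1$. We have just seen that such values $\lambda'$ are non-negative, so $\lambda_1\ge0$.

Given $\lambda<\gamma$, let $\lambda'$ decrease to $\max(\lambda,\lambda_1)$, or take $\lambda'=\gamma$ if $\lambda_1=\gamma$. The rate $J(u,\lambda')+\lambda'-\lambda$ then tends to $J(u,\lambda)$. With (25) and (35), this proves
$$\begin{aligned}
\frac1L\ln\mathbb P(\lambda_L^G\le\lambda)&\to-J(u,\lambda)&&(\lambda<\gamma),\\
\frac1L\ln\mathbb P^\psi(\lambda_L^\psi\le\lambda)&\to-J(u,\lambda)&&(0<\lambda<\gamma).
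\end{aligned} \tag{36}$$

### C. The region $\lambda>\gamma$ of anomalously fast decay

**Proposition 3.** *For $\lambda>\gamma$, one has $\mathbb P(\lambda_L^G\ge\lambda)\le e^{-L(\lambda-\gamma)+o(L)}$.*

This is proved in Appendix B, and it is the only step that uses $d\ge2$. Making all routes opaque costs more than any exponential in $L$. The cheaper mechanism is an accidental node of the wave function, which we now construct.

Let $y$ be a lattice point nearest to $(1+\varepsilon)Lu$. By (4), (22) and Lemma 2, the following conditions hold together with probability at least $p_0^2/2$:
$$\Sigma_y\in\Delta,\qquad V_0-1/G^y(0,0)\in\Delta,$$
$$|G^y(0,x)|=e^{-\gamma L+o(L)},\qquad |r_y(0)|=e^{-(1+\varepsilon)\gamma L+o(L)},\qquad |r_y(x)|=e^{-\varepsilon\gamma L+o(L)}.$$
They do not involve $V_y$. By (4),
$$G(0,x)=G^y(0,x)\Big(1-\frac{\zeta}{V_y-\Sigma_y}\Big),\qquad |\zeta|=e^{-2\varepsilon\gamma L+o(L)}.$$

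Require $|V_y-\Sigma_y-\zeta|\le|\zeta|e^{-(\lambda-\gamma+\varepsilon)L}$. This has conditional probability at least $e^{-(\lambda-\gamma+C\varepsilon)L}$, and it gives $|G(0,x)|\le e^{-(\lambda+\varepsilon/2)L}$. Since $r_y(0)^2/\zeta\to0$, it also gives $G(0,0)=G^y(0,0)+o(1)$. Hence $\varrho(\Sigma_0)\ge c_1$ and $|R|\le C|G(0,x)|$.

Letting $\varepsilon\to0$, and using Proposition 3 and (35), we find for $\lambda>\gamma$
$$\lim_L\frac1L\ln\mathbb P(\lambda_L^G\ge\lambda)=\lim_L\frac1L\ln\mathbb P^\psi(\lambda_L^\psi\ge\lambda)=-(\lambda-\gamma). \tag{37}$$

### D. The rate functions and the generating function $\mu(k)$

The rates in (36) and (37) are continuous and strictly monotone. They therefore determine the exponential rate of the probability of every small interval, and they give exponential tightness. This proves Theorem 1, with
$$I_G(\lambda)=J(u,\lambda)+(\lambda-\gamma)_+.$$
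The second identity in (8) is the statement $\lambda_1\ge0$.

For $\lambda_L^\psi$, the same argument gives the rate $I_G$ near every $\lambda>0$, and near $\lambda=0$ by continuity. Equation (34) transfers these estimates, and the tightness, to negative values. This proves (9). The function $I(\lambda)+\lambda$ is even, and it is convex and non-decreasing on $[0,\infty)$. So $I$ is convex, and $\max_\lambda[-\lambda-I(\lambda)]=-I(0)$.

By (15), (35) and (34), the moments in (10) are at most $e^{CL}$ for every $k\in(-3,1)$. Varadhan's lemma [22] gives (10), and (11) follows. The lemma also applies to $G$ for $|k|<1$, by (2) and (15). In that range both Legendre transforms are attained on $\lambda\ge0$, where $I=I_G$. This completes the proof of Theorem 2. ∎

For $0<s\le1$, define
$$\nu_s(u)=\min_\lambda\,[J(u,\lambda)+s\lambda].$$
The function $\nu_1(u)=J(u,0)\ge m|u|$ is the one called $\nu_E$ in Theorem 3. The joint convexity and homogeneity of $J$, and its evenness in $u$, show that every $\nu_s$ is a norm. Since $J\ge0$, and since the sequence $x_L$ was arbitrary,
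$$s\nu_1\le\nu_s\le s\gamma,\qquad g_s(y)=e^{-\nu_s(y)+o(|y|)}\quad(0<s<1). \tag{38}$$

## VI. Application to dynamical localization

In this section, we bound the finite-size corrections in (38) (subsection A). We use this bound to separate the averaged and typical exponents (subsection B), and then to integrate over the energy (subsection C).

### A. Finite-size bound for the fractional moments

**Proposition 4.** *For $s,\tau\in(0,1)$ and $|y|\ge C$,*
$$g_s(y)\le\exp\big(-\nu_s(y)+C|y|^\tau\big). \tag{39}$$
*The constant is uniform over bounded sets of energies with $n(E)>0$ on which (1) holds uniformly.*

*Proof.* Choose $h$ with $h\cdot y=\nu_s(y)$ and $h\cdot z\le\nu_s(z)$ for all $z$. By (3) and (15), $c\le|h|\le C$. Put
$$\Theta=\inf\Big\{\frac{-\ln g_s(z)}{h\cdot z}:\ h\cdot z\ge h\cdot y\Big\}.$$
By (3), $\Theta\ge c$. If $\Theta\ge1$, there is nothing to prove. Otherwise, (38) shows that the infimum is attained at some site $x$. Its length $\ell=|x|$ satisfies $\ell\ge c|y|$, and (3) gives $h\cdot x\ge c\ell$.

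Take $\omega=h/|h|$ and $w=\ell^\tau$. The choice of $x$ gives (26) with a uniform $\kappa$, and (17) supplies a value $t$ satisfying (27). By (30) and Jensen's inequality,
$$g_s\big(N(x+2p)\big)\ge\big(e^{-Cw}g_s(x)\big)^N.$$
Letting $N\to\infty$, we get
$$h\cdot x\le h\cdot(x+2p)\le\nu_s(x+2p)\le\Theta\,h\cdot x+Cw.$$
Hence $1-\Theta\le C\ell^{\tau-1}\le C|y|^{\tau-1}$, which proves (39). ∎

### B. The averaged exponent is strictly smaller than the typical one

Suppose, for a contradiction, that $\nu_1(u)=\gamma(u)$ for some $u\ne0$. We will count the resonant sites in the samples that dominate a fractional moment, and obtain incompatible upper and lower bounds.

For large $L$, fix
$$\tau=\frac1{10d},\qquad T=L^{2d+1},\qquad s=1-\frac1{4(2d+1)},$$
so that $T^{1-s}=L^{1/4}$.

*Step 1: the dominant samples would not be very rare.* By (38), our assumption gives $\nu_{1/8}(u)=\nu_1(u)/8$. Apply Lemma 3 with $\Omega_0=\{0\}$ and $\Omega=\{\nu_1\le L\}$. For $\nu_1(y)>L+C$, it gives
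$$g_{1/8}(y)\le b\max_{z\in\partial\Omega}g_{1/8}(y-z),\qquad b=L^C\max_{z\in\partial\Omega}g_{1/4}(z)^{1/2}.$$
If $b<1$, iteration yields $\nu_{1/8}(u)\ge\nu_1(u)\ln(1/b)/(L+C)$. In either case, $b\ge ce^{-L/8}$.

So there is $x\in\partial\Omega$ with $g_{1/4}(x)\ge L^{-C}e^{-L/4}$. By Jensen's inequality, $g_s(x)\ge L^{-C}e^{-sL}$. On the other hand, (38) and (39) give $g_{s'}(x)\le e^{-s'L+CL^\tau}$. Define the tilted measure $d\mathbb Q=|G(0,x)|^s\,d\mathbb P/g_s(x)$. By Hölder's inequality, every event $\mathcal B$ satisfies
$$\mathbb Q(\mathcal B)\le e^{CL^\tau}\,\mathbb P(\mathcal B)^{1-s/s'}. \tag{40}$$

*Step 2: they would contain few resonances.* Let $\mathcal N$ be the number of sites $z$ with $|z|_\infty\le|x|_\infty/2$ and $|G(z,z)|\ge T$. If $\mathcal N\ge L^{1/2}$, we can select $k=\lceil L^{2\tau}\rceil$ of these sites at mutual distances at least $L^{3\tau}$.

By (1), all entries of $G$ in this cube between sites so far apart have modulus at most one, except with probability $e^{-cL^{3\tau}}$. The selected $k\times k$ matrix then has a determinant of modulus at least $(T/2)^k$. By (16) and a union bound, this has probability at most $(CL^dT^{-1/2})^k\le e^{-k}$. Equation (40) now gives
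$$\mathbb E_{\mathbb Q}\,\mathcal N\le L^{1/2}+1. \tag{41}$$

*Step 3: they must contain many resonances.* Use (18) with $V=V'$, taking for $\chi$ the indicator of $\Lambda_j(0)$ with $j\le|x|_\infty/2$. It expresses $G(0,x)$, up to signs, as a sum of the minors
$$W_{zz'}=G(0,z)G(z',x)-G(0,z')G(z,x)$$
over the edges $(z,z')$ leaving this cube. Hence $g_s(x)\le\sum\mathbb E|W_{zz'}|^s$ for each $j$. We claim that
$$\mathbb E|W_{zz'}|^s\le CT^{1-s}\,\mathbb E\big[\,|G(0,x)|^s\,;\,|G(z,z)|\ge T\,\big]. \tag{42}$$

To prove this, freeze the potentials outside a cube $Y$ of large fixed radius centered at $z$. We may assume that $W_{zz'}$ does not vanish identically in $V_Y$. Put $M=\exp\mathbb E_Y\ln|W_{zz'}|$. By (13), $\mathbb E_Y|W_{zz'}|^s\le CM^s$.

By Lemma 1 and (2), the following bounds hold outside an event of $\mathbb P_Y$-probability at most $p_0/4$:
$$|W_{zz'}|\ge cM,\quad |G(0,z')|\le C|G(0,z)|,\quad |G(z',x)|\le C|G(z,x)|,\quad |G(z,z)|\le C.$$
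Together they imply $|r_z(0)r_z(x)|\ge cM$. By Lemma 2, the event
$$\{\Sigma_z\in\Delta,\ |r_z(0)r_z(x)|\ge cM\}$$
therefore has $\mathbb P_Y$-probability at least $p_0/4$. It does not depend on $V_z$.

On this event, for each $0<\xi\le1/T$, formula (4) shows that at least one of the values $V_z=\Sigma_z\pm\xi$ gives $|G(0,x)|\ge cMT$. Both values give $|G(z,z)|\ge T$. Integrating over $V_z$ yields a contribution of at least $cM^sT^{s-1}$, which proves (42).

Summing (42) over the edges and over $j$ gives $\mathbb E_{\mathbb Q}\mathcal N\ge cLT^{s-1}=cL^{3/4}$. This contradicts (41), and proves Theorem 3(a). ∎

### C. Integration over the energy

Let $\nu_*$ be the essential infimum in (12). By (7),
$$Q(x):=\mathbb E\sum_{E_j\in\mathcal I}|\psi_j(0)\psi_j(x)|=\int_{\mathcal I}dE\ n(E)\,\mathbb E^\psi|R(x)|.$$
Theorem 2 at $k=-1$ and Fatou's lemma give $Q(x_L)\ge e^{-\nu_*L-o(L)}$.

For the upper bound, (34) and (33) imply, for every $s\in(0,1)$,
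$$n(E)\,\mathbb E^\psi|R|\le2n(E)\,\mathbb E^\psi\big[|R|\,;\,|R|\le1\big]\le2\,\mathbb E\big[\varrho(\Sigma_0)|R|^s\big]\le Cg_s(x).$$
Proposition 4 and (38) then give $Q(x_L)\le e^{-s\nu_*L+o(L)}$. Letting $s\to1$ proves the second limit in (12). The same inequality and (3) show that $Q(z)\le Ce^{-c|z|}$.

The supremum over time in (12) is at most $\sum_j|\psi_j(0)\psi_j(x_L)|$. Since the spectrum is simple, time averaging shows that it is at least the largest term of this sum.

At most $2|\Lambda_{KL}(0)|$ eigenfunctions have half or more of their weight in $\Lambda_{KL}(0)$. Every other eigenfunction satisfies $\sum_{z\notin\Lambda_{KL}(0)}|\psi_j(z)|\ge1/2$. Their total contribution to $Q(x_L)$ is thus at most
$$2\sum_{z\notin\Lambda_{KL}(0)}Q(z)\le Ce^{-cKL},$$
which is negligible for large $K$. So the two averages in (12) differ by at most a polynomial factor. This proves Theorem 3(b). ∎

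## VII. Conclusion

At localized energies with non-zero density of states, and for the single-site densities considered here, the large deviation description of the Lyapunov exponent extends to every dimension $d\ge2$. The Gallavotti–Cohen symmetry keeps its one-dimensional form, since it expresses the exchange of the two points at which an eigenfunction is observed. Its fixed point determines the averaged localization length, which is strictly larger than the typical one. What changes with the dimension is the probability of anomalously fast decay, whose exponential rate is that of an accidental node.

We have not computed $I(\lambda)$ for $0<\lambda<\lambda^{typ}$, nor proved that it is strictly convex there. The arguments do not cover singular disorder distributions, or energies at which (1) fails.

## Appendix A: Proof of the gluing lemma

We prove Lemma 4. We take $\delta\le1$ and $\ell_0$ large.

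### 1. The conditioning event

The probability in (27) is at most $\min(1,Ce^{s't})$, while $g_s(x)\ge e^{-C\ell}$. It follows that $|t|\le C\ell$, and that this probability is at least $e^{-C\ell}$. Define
$$\mathcal A=\{|G_\Lambda(0,x)|\ge e^{-t}/2\}.$$
By (21), one has $|G(0,x)-G_\Lambda(0,x)|\le e^{-t}/4$ except with probability $e^{-c\ell^2}$. Hence $\mathbb P(\mathcal A)\ge\frac12\mathbb P(D(0,x)\le t)$. For the same reason, the Green function $G^U$ of the conditioned potential satisfies
$$|G^U(0,x)|\ge e^{-t}/4\quad\text{with probability at least }1-e^{-c\ell^2}. \tag{A1}$$

### 2. Local estimates survive the conditioning

For a finite set $Y$, let $\pi=\mathbb P_Y(\mathcal A)$. Markov's inequality, (13) and Jensen's inequality give
$$\pi\le(2e^t)^{s'}\,\mathbb E_Y|G_\Lambda(0,x)|^{s'}\le(2e^t)^{s'}e^{C|Y|}\big(\mathbb E_Y|G_\Lambda(0,x)|^s\big)^{s'/s}.$$
By (21), $\mathbb E|G_\Lambda(0,x)|^s\le2g_s(x)$. With (27), this yields
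$$\mathbb E\,\pi^{s/s'}\le8e^{C|Y|+\delta w}\,\mathbb P(\mathcal A).$$

Put $q=1-s/s'$, and let $\Phi\ge0$ be a function of $U$ and of the exterior potentials. Suppose that its average before conditioning is at most one when only $U_{\Lambda\setminus Y}$ is frozen. By Hölder's inequality, the corresponding average of $\Phi^q1_{\mathcal A}$ is at most $\pi^{s/s'}$. Therefore
$$\mathbb E[\Phi^q\,|\,\mathcal A]\le8e^{C|Y|+\delta w}. \tag{A2}$$

### 3. Changing the exterior

Let $\Omega_-=\{\omega\cdot z\ge-w\}$ and $\Omega_+=\{\omega\cdot z\le\omega\cdot x+w\}$, so that $S=\Omega_-\cap\Omega_+$. Let $V''$ equal $U$ on $\Omega_+$ and $V'$ elsewhere. Then $V''=V'$ on $\Omega_-$.

Apply (19) first to $V',V''$ on $\Omega_-$, and then to $U,V''$ on $\Omega_+$. With the weight $\langle z\rangle=(1+|z|)^{(d+1)/s}$, this gives
$$|G'(0,x)-G^U(0,x)|\le C\,Z_-\,X\,Z_+, \tag{A3}$$
where
$$Z_-=1+\sum_{z\in\partial\Omega_-}\langle z\rangle\,|G'(0,z)|,\qquad Z_+=\langle x\rangle+\sum_{z\in\partial\Omega_+}\langle z\rangle\,|G''(z,x)|,\qquad X=\sup_{a,b}\frac{|G^U(a,b)|}{\langle a\rangle\langle b\rangle}.$$
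The supremum runs over $a\in\{0\}\cup\partial\Omega_-$ and $b\in\{x\}\cup\partial\Omega_+$, excluding the pair $(0,x)$.

All these pairs satisfy $\omega\cdot(b-a)\ge\omega\cdot x+w$. Bounding the supremum by a sum and using (26) and (27), we get
$$\mathbb E\big[(e^tX)^s\,|\,\mathcal A\big]\le Ce^{-(\kappa-\delta)w}.$$
For $\delta\le\kappa/8$, it follows that $X\le e^{-t-3\kappa w/4}$ except with probability $e^{-cw}$.

To bound $Z_-$, freeze only $U_{\Lambda\setminus\{0\}}$. The sites of $\partial\Omega_-$ lie outside $S\cup F$, so (2) applies to each term with $|z|\le\ell^5$. If $|z|>\ell^5$, condition (28) ensures that the cube of radius $|z|^{1/2}+2$ around $z$ misses $F\cup\Lambda$. Lemma 2 then bounds the $s_0/2$-moment of $G'(0,z)$ by $Ce^{-c|z|^{1/2}}$.

Thus the average of $Z_-^{s_0/2}$ before conditioning is at most $\ell^C$. The same holds for $Z_+$, with $x$ in place of $0$. Take $\delta\le qs_0\kappa/16$ and use (A2) with $|Y|=1$. Since $w\ge\ell^\tau$, we obtain $Z_\pm\le e^{\kappa w/4}$ except with probability $e^{-cw}$.

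The right side of (A3) is then smaller than $e^{-t}/8$. Together with (A1), this proves
$$D'(0,x)\le t+\ln8\quad\text{with probability at least }1-e^{-cw}. \tag{A4}$$

### 4. Crossing the margins

Apply (15) and (A2) to a corridor from $0$ to $x$. They give $\mathbb Ee^{qD'(0,x)/2}\le e^{C\ell}$, and hence $\mathbb E(D'(0,x)-t)_+^2\le C\ell^2$. By (A4) and the Cauchy–Schwarz inequality,
$$\mathbb E(D'(0,x)-t)_+\le C.$$

The corridors from $-p$ to $0$ and from $x$ to $x+p$ have $O(w)$ sites and avoid $F$. By (15) and (A2), the positive parts of the corresponding distances have mean at most $Cw$. By (14) and (A2), the same bound holds for the triangle errors at $0$ and $x$. Adding these five terms proves (29). ∎

## Appendix B: Upper bound for anomalously fast decay

We prove Proposition 3. By (21), we may replace $G$ by $G_\Lambda$ with $\Lambda=\Lambda_{L^2}(0)$, at the cost of an error $e^{-cL^2}$ in probability. In this appendix, $D$ refers to $G_\Lambda$. Fix $\varepsilon\in(0,1)$ and write $\gamma=\gamma(u)$.

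We will construct a deterministic family of $e^{o(L)}$ sets $Y$, each with at most $C\varepsilon L$ sites. Outside an event of probability $e^{-cL^{9/8}}$, at least one of them will satisfy
$$\mathbb E_YD(0,x_L)\le(\gamma+C\varepsilon)L. \tag{B1}$$

This suffices. For a fixed $Y$, the event (B1) does not depend on $V_Y$. So (13) bounds the probability that (B1) holds and $D(0,x_L)\ge\lambda L$ by $e^{-k(\lambda-\gamma)L+C_k\varepsilon L}$, for every $k\in(0,1)$. Summing over the family, and then letting $\varepsilon\to0$ and $k\to1$, proves the proposition.

### 1. Many parallel routes

Put
$$\ell=\lceil L^{1/4}\rceil,\qquad N=\lfloor L/\ell\rfloor,\qquad M=\lfloor L^{1/2}\rfloor.$$
Let $z$ be a lattice point nearest to $\ell u$, and let $K$ be a large integer. Choose a lattice vector $v$ with $|v|\le CK\ell$ such that the lines $iv+\mathbb Rz$ are at least $10\sqrt d\,K\ell$ apart.

Route number $i\in\{1,\dots,M\}$ has the nodes $iv+jz$, for $0\le j\le N$. Its ends lie within $o(L)$ of $0$ and of $x_L$. A *link* is a pair $(y,y')$ of consecutive nodes. To each link we attach a corridor and the cube $B=\Lambda_{K\ell}(y)$.

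Let $\mathcal E$ be the event
$$|G_B(y,y')|\ge e^{-(\gamma+\varepsilon)\ell},\qquad |G_B(y,b)|\le e^{-(\gamma+5)\ell}\ \text{ for all $b$ on the faces of }B.$$
Call a set *admissible* for a route if it consists of all its nodes and the corridors of some of its links. Call a link *good* if $\mathbb P_Y(\mathcal E)\ge1-L^{-2}$ for every admissible $Y$. Only boundedly many different sets $Y\cap B$ occur, and each has $O(\ell)$ sites.

A link is good with probability tending to one. Indeed, for large $K$, the second condition in $\mathcal E$ fails with probability at most $e^{-\ell}$, by (1) and (21). Markov's inequality transfers this to $\mathbb P_Y$. For the first condition, (21) and (22) show that, with probability tending to one,
$$\mathbb P_Y\big(|G_B(y,y')|\ge e^{-(\gamma+\varepsilon/2)\ell}\big)\ge1/2.$$
By (13) with small $|k|$, the variable $\ln|G_B(y,y')|$ lies within $\varepsilon\ell/4$ of its $Y$-average, except with $\mathbb P_Y$-probability $e^{-c\ell}$. These two facts give the first condition with the required probability.

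Goodness depends only on $V_B$. The links split into boundedly many classes with disjoint cubes. By Hoeffding's inequality, at most $\varepsilon MN$ links are not good, except with probability $e^{-cMN}\le e^{-cL^{5/4}}$.

### 2. Removing the strong resonances

Put $T=e^\ell$. Choose $X\subset\Lambda$ maximizing $T^{-|X|}\,|\det G_\Lambda|_X|$, where the empty set has value one. By (16),
$$\mathbb P(|X|>L^{7/8})\le\sum_{k>L^{7/8}}\big(C|\Lambda|T^{-1/2}\big)^k\le e^{-cL^{9/8}}.$$

Let $\tilde G$ be the Green function of $\Lambda\setminus X$, extended by zero. Its principal minor on a set $X'\subset\Lambda\setminus X$ equals $\det G_\Lambda|_{X\cup X'}/\det G_\Lambda|_X$. By maximality, this has modulus at most $T^{|X'|}$. Taking $|X'|=1$ and $|X'|=2$ shows that all entries of $\tilde G$ are bounded by $2T$.

Now resample a set $Y\supset X$, and denote the new operator and Green function on $\Lambda$ by $H'$ and $G'$. The vector
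$$\phi_b=\delta_b-(H'-E)\tilde G\delta_b$$
is supported in $Y$, and its entries are bounded by $CT$. Moreover,
$$G'(a,b)=\tilde G(a,b)+\langle\tilde G\delta_a,\phi_b\rangle+\langle G'\phi_a,\phi_b\rangle.$$
By (2), the entries of $G'|_Y$ are bounded by a power of $L$ with $\mathbb P_Y$-probability tending to one. On that event,
$$\max_{a,b\in\Lambda}|G'(a,b)|\le L^CT^2\le e^{3\ell}. \tag{B2}$$

### 3. Choice of the route

Discard the two exceptional events found above. Mark a link if it is not good or if its cube meets $X$. There are at most $\varepsilon MN+CL^{7/8}\le2\varepsilon MN$ marked links. So some route contains at most $2\varepsilon N$ of them.

Join the ends of this route to $0$ and to $x_L$ by two corridors. Also mark the $o(N)$ links of the route whose cubes meet these corridors. Let $Y$ be the union of $X$, the nodes of the route, the corridors of its marked links, and the two end corridors. Then $|Y|\le C\varepsilon L$. The number of possible sets $Y$ is at most
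$$M\,2^N(|\Lambda|+1)^{L^{7/8}}=e^{o(L)}.$$

Resample $Y$. In the cube of an unmarked link, $Y$ coincides with an admissible set. So, with $\mathbb P_Y$-probability tending to one, (B2) holds and every unmarked link satisfies $\mathcal E$. For these links, (19) gives
$$|G'(y,y')-G'_B(y,y')|\le L^Ce^{3\ell}e^{-(\gamma+5)\ell}\le\tfrac12e^{-(\gamma+\varepsilon)\ell}.$$
Their distances are thus at most $(\gamma+\varepsilon)\ell+\ln2$.

By (14) and (15), the positive parts of the remaining distances and all the triangle errors have total $Y$-average at most $C\varepsilon L$. Markov's inequality now gives
$$\mathbb P_Y\big(D(0,x_L)\le(\gamma+C\varepsilon)L\big)\ge1/2.$$
Comparing this with (13) at $k=1/2$ proves (B1). ∎
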